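# ON METRIC DIVERGENCES OF NONPOSITIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

We study divergences of probability measures on finite sets which are monotone under Markov kernels, jointly convex, and squares of metrics. No integral form is assumed. We prove that such a metric embeds into spaces of nonpositive curvature (CAT(0) spaces), with distortion independent of the underlying set, if and only if the divergence is within a constant factor of a $\phi$-divergence. This $\phi$-divergence can be taken to be a mixture of Vajda's divergences $\mathcal D_\alpha$, $-1\le\alpha\le0$, which join the Le Cam divergence to the total variation. The least distortion of the metric in Hilbert spaces is at most 11 times its least distortion in CAT(0) spaces. We also show that every $\phi$-divergence which is a squared metric lies within the factor 30 of such a mixture, and that a monotone, jointly convex squared Hilbert distance is exactly a $\phi$-divergence.

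*Keywords:* metric divergences, $\phi$-divergences, data processing, Le Cam divergence, total variation, nonpositive curvature, Hilbert space embedding

*AMS Subject Classification:* 94A17, 62B10, 46B85, 53C23

## 1. INTRODUCTION

Let a number $0\le D(P,Q)<\infty$ be assigned to every pair of probability measures $P=(p_x)$, $Q=(q_x)$ on every finite set $\mathcal X$. We call the divergence $D$ *admissible* if it has the following three properties.

**(a)** *Monotonicity.* For each Markov kernel $W$ between finite sets,
$$D(PW,QW)\le D(P,Q).\tag{1}$$

**(b)** *Convexity.* For $0\le\lambda\le1$,
$$D\big(\lambda P+(1-\lambda)P',\,\lambda Q+(1-\lambda)Q'\big)\le\lambda D(P,Q)+(1-\lambda)D(P',Q').\tag{2}$$

**(c)** *Metricity of the square root.* $D$ is symmetric, vanishes exactly when $P=Q$, and satisfies
$$\sqrt{D(P,Q)}\le\sqrt{D(P,R)}+\sqrt{D(R,Q)}.\tag{3}$$

The usual source of examples is the class of Csiszár's $\phi$-divergences [6],
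$$D_\phi(P,Q)=\sum_x q_x\,\phi\Big(\frac{p_x}{q_x}\Big).\tag{4}$$
Here $\phi\ge0$ is convex on $(0,\infty)$, $\phi(1)=0$, and the terms with $p_xq_x=0$ have their usual limiting values. All of these satisfy (1) and (2), and some also satisfy (c). An example is the total variation $V(P,Q)=\sum_x|p_x-q_x|$.

The admissible class is much wider than this. For instance, it contains $V^2$ and is closed under maxima. This paper shows that, up to constant factors, the divergences of the form (4) are singled out among the admissible ones by an upper bound on curvature.

We need two constructions. Let $B_u=\big(\frac{1+u}2,\frac{1-u}2\big)$ for $-1\le u\le1$. The *profile* of an admissible $D$ is the even convex function
$$M(u)=D(B_u,B_{-u}).\tag{5}$$
It is continuous on $[-1,1]$ by Theorem A.3 in the Appendix. Put
$$\widehat D(P,Q)=\sum_{x:\,p_x+q_x>0}\frac{p_x+q_x}{2}\,M\Big(\frac{p_x-q_x}{p_x+q_x}\Big).\tag{6}$$
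This is the $\phi$-divergence generated by $\phi(t)=\frac{t+1}2M\big(\frac{t-1}{t+1}\big)$, which is convex because the perspective of a convex function is convex. We call $\widehat D$ the $\phi$-divergence *associated* with $D$. It depends only on the values of $D$ at the Bernoulli pairs in (5).

Next, write $\oplus$ for the sum of measures placed on disjoint sets, and $\delta$ for a unit point mass. Given *amplitudes* $u_1,\dots,u_n\in[0,1]$ and *weights* $w_k\ge0$ with $|w|=\sum_k w_k\le1$, put
$$\Delta(w)=D\Big(\bigoplus_k w_kB_{u_k}\oplus(1-|w|)\delta,\ \ \bigoplus_k w_kB_{-u_k}\oplus(1-|w|)\delta\Big).\tag{7}$$

**Remark 1.** By (1), two pairs of measures have the same divergence if each is the image of the other under a Markov kernel. In particular, $\Delta(e_k)=M(u_k)$ for the unit vectors $e_k$. Since $\Delta$ is convex and $\Delta(0)=0$,
$$\Delta(\varepsilon w)\le\varepsilon\Delta(w)\quad(0\le\varepsilon\le1),\qquad \Delta(w)\le\sum_kw_kM(u_k).\tag{8}$$
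The last sum is the value of $\widehat D$ at the pair in (7).

**Remark 2.** On a general measurable space, a $\phi$-divergence is the supremum of its values over finite partitions (see [20]). If $D$ is extended by the same rule, the comparisons between divergences in Theorems 1 and 2 below remain valid.

## 2. METRIC DIVERGENCES AND CURVATURE

We first recall what is known when the form (4) is assumed. Kafka, Österreicher and Vincze [13] gave a sufficient condition for a power of $D_\phi$ to be a metric. It was applied to particular families by Österreicher and Vajda [16], Vajda [20] and De Ponti [7]. The divergence $D_\phi$ itself is a metric only when it is a multiple of $V$, see [14, 20].

The contribution of [20] was the continuation of the family $\mathcal D_\alpha$ of [16] to negative $\alpha$. For $\alpha=-a$ with $0<a\le1$, these divergences can be written as
$$\mathcal D_{-a}=\frac{2^{-a}}{1+a}\,E_a,\qquad E_a(P,Q)=1-\sum_{x:\,p_xq_x>0}\Big(\frac{p_x^{-1/a}+q_x^{-1/a}}2\Big)^{-a}.\tag{9}$$
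At one end is $\mathcal D_0=E_0=V/2$. At the other is the squared Le Cam distance $E_1=\frac12\sum_x(p_x-q_x)^2/(p_x+q_x)$. By a *Vajda mixture* we mean a $\phi$-divergence
$$\mathcal D_\nu(P,Q)=\int_{[-1,0]}\mathcal D_\alpha(P,Q)\,d\nu(\alpha),\tag{10}$$
where $\nu$ is a finite nonzero measure.

Fuglede [10] described the homogeneous squared Hilbert distances on the half-line. Summing them over $x$ gives the Hilbertian metrics on probability measures studied by Hein and Bousquet [11]. Abdullah et al. [1] used such embeddings for sketching and dimension reduction. Chen et al. [5] used comparisons with the Hellinger distance, with constants depending on the divergence.

All these results start from a sum over $x$. So do the characterizations of $\phi$-divergences by monotonicity due to Pardo and Vajda [17] and Jiao et al. [12]. In the present paper the sum appears in the conclusion.

A geodesic metric space $(Y,d)$ has *nonpositive curvature*, or is a *CAT(0) space*, if the function
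$$t\mapsto d^2(z,\gamma(t))-t^2\quad\text{is convex}\tag{11}$$
for every $z\in Y$ and every unit speed geodesic $\gamma$. Examples are Hilbert spaces, hyperbolic spaces and metric trees. The class is closed under rescaling, $\ell_2$-products and ultralimits [4, Chapters II.1 and II.3]. Two applications of (11) give the *quadrilateral inequality*
$$d^2(y_1,y_3)+d^2(y_2,y_4)+4d^2(o,o')\le d^2(y_1,y_2)+d^2(y_2,y_3)+d^2(y_3,y_4)+d^2(y_4,y_1),\tag{12}$$
where $o$ and $o'$ are the midpoints of $[y_1,y_3]$ and $[y_2,y_4]$.

We consider approximations
$$D(P,Q)\le D'(P,Q)\le K\,D(P,Q)\tag{13}$$
with one constant $K$ for all finite sets $\mathcal X$. The infimum of the possible $K$, which may be infinite, is denoted by

- $K_{\rm div}$ if $D'$ is an arbitrary $\phi$-divergence;
- $K_{\rm mix}$ if $D'$ is a Vajda mixture;
- $K_{\rm H}$ if $D'(P,Q)=\|f(P)-f(Q)\|^2$, where for each $\mathcal X$ the map $f$ sends all probability measures on $\mathcal X$ into a Hilbert space;
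- $K_0$ if, for each finite family of probability measures on a common $\mathcal X$, (13) holds on this family with $D'(P,Q)=d^2(f(P),f(Q))$ for some map $f$ into some CAT(0) space.

Thus $\sqrt{K_{\rm H}}$ and $\sqrt{K_0}$ are the least distortions of the metric $\sqrt D$ in the two kinds of spaces. The maps $f$ need not be compatible with each other or have any invariance. The main result is as follows.

**Theorem 1.** Let $D$ be admissible and let $\widehat D$ be the associated $\phi$-divergence.

**(i)** For all $P\neq Q$,
$$\tfrac14D(P,Q)\le\widehat D(P,Q)\le\min\{K_0,K_{\rm div}\}\,D(P,Q).\tag{14}$$

**(ii)** There is a Vajda mixture such that, for all $P,Q$,
$$\widehat D(P,Q)\le\mathcal D_\nu(P,Q)\le30\,\widehat D(P,Q).\tag{15}$$

**(iii)** The four constants are all finite or all infinite, and
$$K_0\le K_{\rm H}\le K_{\rm mix}\le120\,K_0,\qquad K_{\rm div}\le K_{\rm mix}\le120\,K_{\rm div}.\tag{16}$$

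In particular, $\sqrt{K_{\rm H}}\le11\sqrt{K_0}$. No such bound holds for general metric spaces, since binary trees have unbounded Hilbert distortion (Bourgain [2]).

The next examples show that convexity cannot be omitted, and that CAT(0) spaces cannot be replaced by $L_r$ for any $r\in[1,\infty)$ other than 2.

**Example 1.** At the pairs $(1-\varepsilon,\varepsilon,0)$, $(1-\varepsilon,0,\varepsilon)$, every finite $\phi$-divergence is proportional to $\varepsilon=V/2$. Hence $V^\beta$ with $\beta\neq1$ is not within a constant factor of any $\phi$-divergence.

The divergence $V^{1/2}$ satisfies (a) and (c). It is a squared Hilbert distance, by Theorem A.4 and Schoenberg's theorem that the square root of a Hilbertian metric is Hilbertian.

For $1\le r<2$, the divergence $V^{2/r}$ is admissible. Its square root embeds isometrically into $L_r$, by sending $P$ to the indicator of the set $\{(x,t):0\le t\le p_x\}$.

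**Example 2.** For $2<r<\infty$, put
$$D=\Big(\sum_{j\ge1}\big(2^{-j}E_{4^{-j}}\big)^{r/2}\Big)^{2/r}.$$
By Theorem A.4, $\sqrt D$ is an $\ell_r$-sum of Hilbertian metrics. So $D$ is admissible and $\sqrt D$ embeds isometrically into $L_r$.

In (7) take $u_k=4^{-k}$ and $w_k=\varepsilon8^k$ for $k\le n$, with $\varepsilon$ small. By (26) in the Appendix, at this pair
$$2^{-j}E_{4^{-j}}\le\varepsilon\sum_{k\le n}2^{-|j-k|},$$
so $D\le3\varepsilon n^{2/r}$ by Young's convolution inequality. The same estimate (26) gives $M(u_k)\ge8^{-k}/3$, and hence $\widehat D\ge\varepsilon n/3$. Letting $n\to\infty$, we get $K_{\rm div}=\infty$ from (14).

## 3. SUPPLEMENT AND PROOFS

More can be said if $D$ is already a $\phi$-divergence or already a squared Hilbert distance.

**Theorem 2.**

**(i)** If the square root of a $\phi$-divergence is a metric on the probability measures of every finite set, then $D_\phi\le\mathcal D_\nu\le30D_\phi$ for some Vajda mixture. Consequently $\sqrt{D_\phi}$ embeds into a Hilbert space with distortion at most $\sqrt{30}$.

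**(ii)** If $D$ is admissible and, for every finite $\mathcal X$, the metric $\sqrt D$ embeds isometrically into a Hilbert space, then $D=\widehat D$. Thus $D$ is a $\phi$-divergence.

The proofs use several known ideas. Averaging an embedding over a finite group is standard, and iterating (12) on cubes goes back to Enflo [8]. Writing a function of at most quadratic growth as a mixture of elementary functions is familiar from the theory of Orlicz spaces [3]. That paper and [19] contain linear relatives of Theorem 1 for symmetric subspaces of $L_1$. Theorem A.2 below is in the spirit of splitting theorems such as that of Monod [15]. Other obstructions to embeddings into CAT(0) spaces are given in [9].

**Proof of Theorem 1. (i)** *Step 1: reduction to the pairs (7).* Given $P,Q$, put
$$P^\circ=\tfrac12P\oplus\tfrac12Q,\qquad Q^\circ=\tfrac12Q\oplus\tfrac12P.$$
After relabelling and deleting null points, this is the pair (7) with weights $w_x=(p_x+q_x)/2$ and amplitudes $u_x=|p_x-q_x|/(p_x+q_x)$. Hence
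$$D(P^\circ,Q^\circ)=\Delta(w),\qquad\widehat D(P,Q)=\sum_xw_xM(u_x).\tag{17}$$

Convexity and symmetry give $D(P^\circ,Q^\circ)\le D(P,Q)$. For the other direction, join $\frac12P\oplus\frac12P$ to $\frac12Q\oplus\frac12Q$ through $P^\circ$. The endpoints have divergence $D(P,Q)$. Each of the two steps has divergence $D(\frac12P\oplus\frac12\delta,\frac12Q\oplus\frac12\delta)$, which is at most $D(P^\circ,Q^\circ)$ by (1). Thus (3) gives
$$\tfrac14D(P,Q)\le D(P^\circ,Q^\circ)\le D(P,Q).\tag{18}$$
Together with (8) and (17), this proves the left inequality in (14).

If a $\phi$-divergence $D'$ satisfies (13), then
$$\widehat D(P,Q)\le\sum_xw_xD'(B_{u_x},B_{-u_x})=D'(P^\circ,Q^\circ)\le K\,D(P,Q).$$
This proves the bound by $K_{\rm div}$.

Now let $K$ be a constant allowed in the definition of $K_0$, and fix amplitudes $u_1,\dots,u_n$. By (17) and (18), it remains to prove that
$$\sum_kw_kM(u_k)\le K\,\Delta(w)\qquad\text{whenever }|w|=1.\tag{19}$$

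*Step 2: a symmetric family of measures.* Let $G=\{-1,1\}^n$ be the multiplicative group of signs, and let $g_k\in G$ have $-1$ in the $k$th place only. For $\sigma\in G$ and $\mathbf x=(x_1,\dots,x_N)\in G^N$, put
$$S_\sigma=B_{\sigma_1u_1}\times\dots\times B_{\sigma_nu_n},\qquad P_{\mathbf x}=\bigoplus_{j=1}^N\frac1N\,S_{x_j}.$$
Say that $(\mathbf x,\mathbf y)$ has *type* $m=(m_1,\dots,m_n)$ if, for each $k$, the equality $x_jy_j=g_k$ holds for exactly $m_k$ indices $j$, and $x_j=y_j$ for all the remaining indices. For such a pair,
$$D(P_{\mathbf x},P_{\mathbf y})=\Delta(m/N).\tag{20}$$
Indeed, on a block $j$ with $x_jy_j=g_k$, retain only the number $k$ and the $k$th binary coordinate, reversed if the $k$th sign of $x_j$ is negative. Send all other blocks to one point. This statistic is sufficient for the pair and produces (7), so Remark 1 applies.

Choose a map $f$ of the family $\{P_{\mathbf x}\}$ into a CAT(0) space $Y$ satisfying (13). Let $\Gamma$ be the finite group generated by the translations of $G^N$ and the permutations of the $N$ indices. It preserves types and is transitive on the pairs of each type. Define
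$$F(\mathbf x)=\big(f(P_{\gamma\mathbf x})\big)_{\gamma\in\Gamma}\in Y^\Gamma .$$
We take the squared distance in $Y^\Gamma$ to be $N$ times the average of the squared coordinate distances. Then $Y^\Gamma$ is a CAT(0) space.

For pairs of type $m$, the squared distance between $F(\mathbf x)$ and $F(\mathbf y)$ depends only on $m$. Denote it by $\rho_N(m)$. By (13), (20) and (8), for $m\ne0$,
$$N\Delta(m/N)\le\rho_N(m)\le KN\Delta(m/N)\le K|m|\,\Delta(m/|m|).\tag{21}$$

Suppose that $|m+m'|\le N$. Changes of types $m$ and $m'$ made on disjoint sets of indices produce a quadrilateral with sides of types $m,m',m,m'$. Both its diagonals have type $m+m'$. So (12) yields
$$\rho_N(m+m')\le\rho_N(m)+\rho_N(m').\tag{22}$$

*Step 3: choice of scale.* Let $N=2^{s^2}$ for a positive integer $s$, and put
$$\theta_k(i)=2^{-i}\rho_N(2^ie_k),\qquad0\le i\le s^2.$$
These numbers are nonincreasing in $i$ by (22). By (21), $\theta_k(0)\le KM(u_k)$ and $\theta_k(s^2)\ge M(u_k)$. Therefore some $i\in\{0,s,\dots,s^2-s\}$ satisfies
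$$\sum_k\big[\theta_k(i)-\theta_k(i+s)\big]\le\frac Ks\sum_kM(u_k).\tag{23}$$
Put $b=2^i$ for this $i$, and note that $N/b\ge2^s$.

Fix an enumeration of $I=\mathbb N\times\{1,\dots,n\}$, and call $k$ the *colour* of $(l,k)\in I$. For a finite $A\subset I$, let $m(A)$ be the vector counting its elements of each colour. Assign disjoint groups of $b$ indices from $\{1,\dots,N\}$ to the first $2^s$ elements of $I$. If $A$ consists of such elements, let $\mathbf x^A\in G^N$ equal $g_k$ on the groups assigned to the elements of $A$ of colour $k$, and the identity elsewhere.

Divide the metric of $Y^\Gamma$ by $\sqrt b$. Then
$$d^2\big(F(\mathbf x^A),F(\mathbf x^{A'})\big)=b^{-1}\rho_N\big(b\,m(A\triangle A')\big).$$
For fixed finite $A,A'$, this is defined for all large $s$ and is bounded by (21).

Take the ultralimit as $s\to\infty$ along a free ultrafilter, with base points $F(\mathbf x^\emptyset)$. We obtain a CAT(0) space and points $y_A$ in it, indexed by all finite $A\subset I$, such that
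$$d^2(y_A,y_{A'})=\rho\big(m(A\triangle A')\big),\qquad\rho(m)=\lim b^{-1}\rho_N(bm).\tag{24}$$
The function $\rho$ is subadditive, and $\rho(m)\le K|m|\Delta(m/|m|)$ for $m\neq0$.

Put $c_k=\rho(e_k)$. Then $c_k\ge M(u_k)$, and (23) shows that $\rho(2^je_k)=2^jc_k$ for every $j$. For an integer $0\le l\le2^j$, subadditivity gives
$$\rho(le_k)\le lc_k\qquad\text{and}\qquad2^jc_k\le\rho(le_k)+(2^j-l)c_k.$$
Hence $\rho(le_k)=lc_k$ for all $l$.

*Step 4: addition of the colours.* The points $y_A$ satisfy the assumptions of Theorem A.2. It follows that
$$\sum_km_kM(u_k)\le\sum_km_kc_k\le\rho(m)\le K|m|\,\Delta(m/|m|).$$
This is (19) for rational weights. The general case follows from the continuity of $D$, proved in Theorem A.3.

**(ii)** The function $g(u)=M(u)/u$ is nondecreasing on $(0,1]$ by convexity. By Theorem A.3, $g(u)\le9(u/v)g(v)$ whenever $v\le u$. Therefore the function
$$\tilde g(u)=\inf_{0<v\le1}g(v)\Big(1+\frac{9u}v\Big)$$
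satisfies $g\le\tilde g\le10g$ on $(0,1]$.

Since $\tilde g$ is nonnegative, nondecreasing and concave, it has the representation
$$\tilde g(u)=\int_{[0,1]}\min\{1,u/a\}\,d\mu(a),\qquad0<u\le1,$$
where $u/0=\infty$. Explicitly, $\mu\{0\}=\tilde g(0+)$, $\mu\{1\}=\tilde g'(1-)$, and $d\mu(a)=-a\,d\tilde g'(a)$ on $(0,1)$. The total mass of $\mu$ is $\tilde g(1)\in(0,\infty)$.

Let $M_a$ be the profile of $E_a$. By (26),
$$M(u)\le u\tilde g(u)\le3\int M_a(u)\,d\mu(a)\le3u\tilde g(u)\le30M(u).$$
Each $E_a$ is given by the sum (6) with $M_a$ in place of $M$. Summing over $x$, we obtain
$$\widehat D\le3\int E_a\,d\mu(a)\le30\widehat D.$$
By (9), the middle term is a Vajda mixture.

**(iii)** The inequalities $K_0\le K_{\rm H}$ and $K_{\rm div}\le K_{\rm mix}$ hold by definition, and $K_{\rm H}\le K_{\rm mix}$ follows from Theorem A.4. Finally, (14) and (15) give
$$D\le\mathcal D_{4\nu}\le120\,\widehat D\le120\min\{K_0,K_{\rm div}\}\,D.\qquad\square$$

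**Proof of Theorem 2. (i)** The divergence $D=D_\phi$ is admissible. By (4) and symmetry,
$$\widehat D(P,Q)=D_\phi(P^\circ,Q^\circ)=\tfrac12D_\phi(P,Q)+\tfrac12D_\phi(Q,P)=D_\phi(P,Q).$$
Now apply (15) and Theorem A.4.

**(ii)** Here (19) holds with $K=1$. In view of (8) it is an equality, so (17) gives $D(P^\circ,Q^\circ)=\widehat D(P,Q)$. We must show that $D(P^\circ,Q^\circ)=D(P,Q)$.

Adjoin a new point to $\mathcal X$, and let $\delta$ be the unit mass there. For $R,S\in\{P,Q,\delta\}$, let $\Phi(R,S)$ be the image of $\frac12R\oplus\frac12S$ under an isometric embedding into a real Hilbert space. For $R,S\in\{P,Q\}$, consider the quadrilateral
$$\Phi(\delta,\delta),\quad\Phi(R,\delta),\quad\Phi(R,S),\quad\Phi(\delta,S).$$
Its diagonals correspond to measures with disjoint supports, so their squared length is $M(1)$. Each side corresponds to (7) with amplitudes $(1,0)$ and weights $(\frac12,\frac12)$, so its squared length is $M(1)/2$. The quadrilateral is therefore a square.

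Put $\xi_R=\Phi(R,\delta)-\Phi(\delta,\delta)$ and $\eta_S=\Phi(\delta,S)-\Phi(\delta,\delta)$. We have shown that
$$\Phi(R,S)=\Phi(\delta,\delta)+\xi_R+\eta_S,\qquad\xi_R\perp\eta_S\qquad\text{for all }R,S\in\{P,Q\}.$$
Consequently
$$\|\Phi(P,P)-\Phi(Q,Q)\|^2=\|\xi_P-\xi_Q\|^2+\|\eta_P-\eta_Q\|^2=\|\Phi(P,Q)-\Phi(Q,P)\|^2.$$
The left side is $D(P,Q)$ and the right side is $D(P^\circ,Q^\circ)$. $\square$

**Remark 3.** The constants 30 and 120 have not been optimized. If $K_0=1$, the proof gives $D=\widehat D$ at all pairs (7), and $D/4\le\widehat D\le D$ in general. We do not know whether $K_0=1$ forces equality at all pairs.

**Remark 4.** Any fixed upper bound on curvature suffices for finiteness of the four constants. Suppose, after rescaling $D$, that (13) holds with CAT(1) target spaces. The Euclidean cone over a CAT(1) space is CAT(0) [4, II.3.14]. Passing to the cone replaces a distance $d$ by $2\sin(\min\{d,\pi\}/2)$. Since the relevant distances satisfy $d^2\le KM(1)$, this changes them by a bounded factor. Hence $K_0<\infty$.

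**Example 3.** Fix $J\ge2$. Let $D(P,Q)$ be the largest squared Le Cam distance between the restrictions of $P,Q$ to a partition with at most $J$ cells. This divergence is admissible. Its monotonicity follows from the convexity of $E_1$, since a randomized partition is a mixture of deterministic ones. Its profile is $M(u)=u^2$, so $\widehat D=E_1$.

In (7) take $u_k=2^{-k}$ and $w_k=\varepsilon4^k$ for $k\le n$, with $\varepsilon$ small. Then $\widehat D=\varepsilon n$. For a cell $C$ with $P(C)+Q(C)=2t$,
$$\tfrac12|P(C)-Q(C)|\le\sum_k2^{-k}\min\{t,\varepsilon4^k\}\le4\sqrt{\varepsilon t}.$$
Each cell thus contributes at most $16\varepsilon$, and $D\le16J\varepsilon$. By (14), $K_0=\infty$. So the Le Cam distance is Hilbertian, but its $J$-cell version has no embeddings of bounded distortion into CAT(0) spaces.

## APPENDIX

The first two assertions are geometric, and the other two concern profiles. We use the following facts about CAT(0) spaces from [4].

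- *First variation* (II.3.6). If $\gamma$ is a unit speed geodesic and $z\neq\gamma(0)$, then the right derivative of $d(z,\gamma(t))$ at $0$ is minus the cosine of the angle between $\gamma$ and $[\gamma(0),z]$.
- *Flat triangles* (II.2.9). If one angle of a geodesic triangle equals the corresponding angle of the Euclidean triangle with the same side lengths, then the convex hulls of the two triangles are isometric.
- *Flat quadrilaterals* (II.2.11). If the four angles of a geodesic quadrilateral add up to at least $2\pi$, then its convex hull is isometric to a convex plane quadrilateral.

**Theorem A.1.** Every isometric embedding of the Euclidean set $\{0,\lambda\}^J$ into a CAT(0) space extends to an isometric embedding of $[0,\lambda]^J$.

*Proof.* First let $y_1,\dots,y_4$ have the mutual distances of consecutive vertices of a nondegenerate Euclidean rectangle. By (12), the two diagonals have a common midpoint. This point is therefore at half the diagonal length from every vertex.

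Consider the convex function (11) with $z=y_2$ along $[y_1,y_3]$. It agrees with its Euclidean counterpart, which is affine, at both ends and in the middle. Hence they agree everywhere. By first variation, the triangle $y_1y_2y_3$ has the Euclidean angle at $y_1$. So this triangle is flat, and its angle at $y_2$ is right. The same argument applies at the other three vertices. Thus the four points span a flat rectangle.

Now let $Z$ be any subset of a Euclidean space, and suppose that $Z\times\{0,\lambda\}$ is embedded isometrically. Extend the embedding along each segment $\{z\}\times[0,\lambda]$ by the geodesic joining the images of its ends. Any two of these geodesics are opposite sides of a flat rectangle, so the extension is isometric. Apply this to the $J$ coordinates in turn. $\square$

**Theorem A.2.** Let points $y_A$ of a CAT(0) space be indexed by the finite subsets of $\mathbb N\times\{1,\dots,n\}$, and let $m(A)$ count the elements of $A$ of each colour. Suppose that $d^2(y_A,y_{A'})=\rho(m(A\triangle A'))$ for a function $\rho$ with $\rho(le_k)=lc_k$ for all $l$ and $k$. Then $\rho(m)\ge\sum_km_kc_k$ for all $m$.

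*Proof.* By induction on the number of colours present, it is enough to prove that
$$\rho(m+le_k)\ge\rho(m)+lc_k\qquad\text{when }m_k=0,\ l\ge1.$$
Put $\lambda=\sqrt{lc_k}$. Choose disjoint sets $A_1,\dots,A_J$, each consisting of $l$ elements of colour $k$. The points indexed by the unions of these sets form an isometric copy of $\{0,\lambda\}^J$. By Theorem A.1, there is a map $\psi$ on $[0,1]^J$ with
$$d(\psi(t),\psi(t'))=\lambda\|t-t'\|,\qquad\psi(0)=y_\emptyset,\qquad\psi(e_j)=y_{A_j}.$$
For $\lambda=0$ we take the constant map.

Let $z=y_A$, where $m(A)=m$. Since $\psi$ maps segments to geodesics, (11) shows that
$$t\mapsto d^2(z,\psi(t))-\lambda^2\|t\|^2$$
is convex. Its value at every $e_j$ is $\rho(m+le_k)-\lambda^2$. At $\bar t=(1/J,\dots,1/J)$ we therefore get
$$d^2(z,\psi(\bar t\,))-\lambda^2/J\le\rho(m+le_k)-\lambda^2.$$
But $d(\psi(\bar t\,),y_\emptyset)=\lambda/\sqrt J$. As $J\to\infty$, the left side thus tends to $d^2(z,y_\emptyset)=\rho(m)$. $\square$

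**Theorem A.3.** An admissible divergence is continuous on the pairs of probability measures of each finite set and is bounded by $M(1)$. Its profile satisfies
$$M(u)\le9\,(u/v)^2M(v)\qquad\text{for }0<v\le u\le1.$$

*Proof.* We first show that
$$D(P,Q)\le\frac{M(v)}{2v}\,V(P,Q)\qquad\text{if }|p_x-q_x|\le v(p_x+q_x)\text{ for all }x.\tag{25}$$
Let $V=V(P,Q)>0$ and $\varepsilon=V/(2v)\le1$. Let $W$ be the Markov kernel with the two rows $2(p-q)^+/V$ and $2(p-q)^-/V$. Then
$$P=\varepsilon B_vW+R,\qquad Q=\varepsilon B_{-v}W+R,\qquad R=\frac{p+q}2-\frac{|p-q|}{2v}\ge0,$$
and $R$ has mass $1-\varepsilon$. By (2) and (1), $D(P,Q)\le\varepsilon M(v)$, which is (25). The case $v=1$ applies to all pairs and gives $D\le M(1)V/2$. This proves the boundedness and, together with (3), the continuity.

By continuity we may now assume $u<1$. Put
$$Z=\operatorname{artanh}u\ge v,\qquad J=\lceil2Z/v\rceil,\qquad h=2Z/J\in[2v/3,\,v].$$
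Let $z_j=-Z+jh$, and join $B_{-u}$ to $B_u$ through the measures
$$B_{\tanh z_j}=\frac{(e^{z_j},e^{-z_j})}{2\cosh z_j},\qquad0\le j\le J.$$
The likelihood ratios of consecutive measures lie in $[e^{-2h},e^{2h}]$. Since $\tanh h\le v$, inequality (25) applies to them. Their total variation is
$$\tanh z_{j+1}-\tanh z_j=\sinh h\;\operatorname{sech}z_j\,\operatorname{sech}z_{j+1}.$$

The function $\operatorname{sech}$ is log-concave. Its average over an interval is therefore at least the geometric mean of its values at the ends. Hence
$$\sum_{j<J}\sqrt{\operatorname{sech}z_j\,\operatorname{sech}z_{j+1}}\le\frac1h\int_{-Z}^Z\operatorname{sech}z\,dz=\frac{2\arcsin u}h\le\frac{\pi u}h.$$
Applying (3) along the chain and using $\sinh h\le h\sinh1$, we obtain
$$M(u)\le\frac{M(v)\sinh h}{2v}\cdot\frac{\pi^2u^2}{h^2}\le\frac{3\pi^2\sinh1}4\Big(\frac uv\Big)^2M(v).$$
The numerical factor is less than 9. $\square$

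**Theorem A.4.** For $0\le a\le1$ and $0<u\le1$, the profile $M_a$ of $E_a$ satisfies
$$\tfrac13\min\{u,u^2/a\}\le M_a(u)\le\min\{u,u^2/a\}.\tag{26}$$
Moreover, every $E_a$ and every Vajda mixture is a squared Hilbert distance.

*Proof.* We have $M_0(u)=u$ and $M_a(1)=1$. So assume $a>0$ and $u=\tanh z<1$. By (9),
$$1-M_a(u)=\Big(\frac{(1+u)^{-1/a}+(1-u)^{-1/a}}2\Big)^{-a}=\frac1{\cosh z\,\cosh^a(z/a)}.\tag{27}$$
The middle expression is a mean of $1+u$ and $1-u$, which gives $M_a(u)\le u$.

Concavity of $\tanh$ on $[0,\infty)$ implies, by integration,
$$\ln\cosh(by)\le b^2\ln\cosh y\qquad(b\ge1,\ y\ge0).\tag{28}$$
Hence (27) is at least
$$(1-u^2)^{(1+1/a)/2}\ge(1-u^2)^{1/a}\ge1-u^2/a.$$
This completes the upper bound in (26).

Next, $\ln\cosh y\ge\min\{y,y^2\}\ln\cosh1$ for $y\ge0$. This follows from (28) if $y\le1$ and from convexity if $y\ge1$. Put $\tau=\min\{u,u^2/a\}\le1$. Since $z\ge u$,
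$$M_a(u)\ge1-\cosh^{-a}(u/a)\ge1-(\cosh1)^{-\tau}\ge\Big(1-\frac1{\cosh1}\Big)\tau\ge\frac\tau3.$$

The last assertion belongs to the theory of [10, 11], and we include the short argument. Write
$$1-E_a(P,Q)=\sum_{x:\,p_xq_x>0}\sqrt{p_xq_x}\;\chi_a(\ln p_x-\ln q_x),$$
where $\chi_a(y)=\cosh^{-a}\big(y/(2a)\big)$ for $a>0$ and $\chi_0(y)=e^{-|y|/2}$.

The function $\chi_0$ is a Cauchy characteristic function. For $a>0$, the product expansion of $\cosh$ expresses $\chi_a$ as a convergent product of factors $(1+cy^2)^{-a}$ with $c>0$. Each factor is the characteristic function of a difference of two independent gamma variables. Thus every $\chi_a$ is positive definite.

It follows that $1-E_a$ is a positive semidefinite kernel equal to 1 on the diagonal. For a finite measure $\mu$ on $[0,1]$, the kernel $\int(1-E_a)\,d\mu(a)$ is then positive semidefinite with constant diagonal. Write it as $\langle\Phi(P),\Phi(Q)\rangle$ for a map $\Phi$ into a real Hilbert space. Then
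$$\int E_a(P,Q)\,d\mu(a)=\tfrac12\|\Phi(P)-\Phi(Q)\|^2.\qquad\square$$
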